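\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[cm]{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nc}{\operatorname{N}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\coder}{\operatorname{D}^*}
\newcommand{\Mc}{\mathscr M}
\newcommand{\Gc}{\mathscr G}
\newcommand{\Rc}{\mathscr R}
\newcommand{\F}{{\mathrm F}}
\newcommand{\Pb}{\bar\pi}
\newcommand{\ub}{\bar u}
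\newcommand{\zb}{\bar z}
\newcommand{\vb}{\bar v}
\newcommand{\su}{\mathsf u}
\newcommand{\sz}{\mathsf z}
\newcommand{\sv}{\mathsf v}
\newcommand{\sr}{\mathsf r}
\newcommand{\vt}{\vartheta}
\newcommand{\ds}{\,\mathrm ds}
\newcommand{\dt}{\,\mathrm dt}

\begin{document}

\begin{center}
\Large\bfseries
M-stationarity in continuous time for nonsmooth evolution systems,
with application to visco-elastic adhesive contacts
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
\begin{minipage}{15.5cm}
\small
\noindent\textbf{Abstract}: Adam, Outrata and Roub\'\i\v cek derived
M-stationarity conditions for time-discretized identification problems
governed by quasistatic evolutions, and asked for conditions for the continuous
problem. We prove M-stationarity in continuous time for a finite-dimensional
state and a parameter in an arbitrary Banach space. The system couples a
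viscous, unilaterally constrained variable with rate-independent ones, which
are either irreversible and nonnegative or have an arbitrary polyhedral
dissipation. The energy need not be jointly convex and no constraint
qualification is imposed. After a reparametrization of time, the nonconvex sign
conditions survive the limit of vanishing time step and govern also the
singular part of the multipliers. For box constraints, which cover Signorini
contact with delamination, the resulting system is exactly the limit of the
discrete ones under vanishing perturbations. Examples show that it is strictly
sharper than Clarke-type conditions and that a jump of the adjoint state cannot
be described by a single step.

\medskip
\noindent\textbf{Keywords}: rate-independent systems, identification, optimal
control, M-stationarity, coderivative, sweeping process, jump transitions,
delamination.

\medskip
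\noindent\textbf{AMS Classification}: 49J52, 49K21, 49M25, 74M15, 90C33.
\end{minipage}
\end{center}

\section{Introduction}

In quasistatic models of adhesion, damage or plasticity, a displacement $u$ and
an internal variable $z$ evolve by a balance of dissipative and potential
forces. Identifying or controlling a parameter $\pi$ in such a model leads to
the problem
\begin{equation}\label{P}
\left.\begin{array}{ll}
\text{Minimize}&J(\pi,u,z):=\displaystyle\int_0^T j(t,\pi,u,z)\dt\\[.8em]
\text{subject to}&\D\dot u+p(t,\pi,u,z)+\Nc_\Lambda(u)\ni0\ \text{ a.e.},
\qquad u(0)=u_0,\\[.3em]
&\partial\Rc_2(\dot z)+q(t,\pi,u,z)+\Nc_{K_0}(z)\ni0\ \text{ a.e.},
\qquad z(0)=z_0,\\[.3em]
&(u,z)\in W^{1,1}(0,T;\R^N{\times}\R^M),\qquad\pi\in\Pi .
\end{array}\right\}
\end{equation}
Here $\D$ is a viscosity matrix, $\Rc_2$ is a 1-homogeneous dissipation
potential, and $\Pi$ is a convex subset of a Banach space $X$. Typically $p$
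and $q$ are the partial gradients of an energy which is only separately convex.

Adam, Outrata and Roub\'\i\v cek \cite{AOR} studied such problems after a
semi-implicit time discretization. Their main result \cite[Theorem~4.5]{AOR}
says that, for a fixed time step $\tau$, local minimizers are
\emph{M-stationary}: the multipliers lie in the limiting normal cones to the
graphs of the normal cone mappings involved. It gives no information as
$\tau\to0$. They conclude with two open problems, namely optimality conditions
for the continuous problem, whose state space is not Asplund, and the treatment
of nondifferentiable $\Rc_2$.

Conditions in continuous time are known for related systems. Regularization is
used in \cite{BK,SWW}, and exponential penalization of sweeping processes in
\cite{dPFS,CZ}. The maximum principle in \cite[Theorem~2.1]{CZ} allows curved
sets and endpoint constraints. It assumes diagonal dominance and fixes the sign
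of the product of the adjoint arc and the measure multiplier, which is a
condition of Clarke type. Discrete approximations, which we also use, were
developed for sweeping processes in \cite{CHHM,HM}. A coderivative condition on
the measure multiplier appears in \cite{HM}, but only at almost every time, so
it does not restrict the singular part. Guo and Ye \cite{GY} treat
M-stationarity for mixed complementarity constraints, where the multipliers are
functions. Brokate and Christof \cite{BC1} obtained strong stationarity for the
scalar stop operator, provided the admissible directions are dense in the
control space. This excludes finitely many parameters. Moreover, in the vector
case the directional derivatives on which their method rests need not exist
\cite{BC2}.

Our aim is to prove M-stationarity for \eqref{P} itself, with nonsmooth
polyhedral $\Rc_2$. The obstacle is that the conditions are nonconvex, whereas
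the discrete multipliers converge only weakly*, as measures. Two observations
overcome it. First, each normal cone relation pairs a measure with an arc, and
for box constraints it is convex once the value of the arc is fixed. Second,
the arcs converge uniformly when parametrized by length, and each discrete step
of nonvanishing size leaves a \emph{gap} in the limit of the grids, across
which the discrete relation persists. Parametrization by length \cite{EM} and
transitions on closed sets with gaps \cite{MS} are known tools for jumps of
rate-independent \emph{states}; we apply them to the adjoint system. The bound
on the length uses a construction from the theory of the Skorokhod problem
\cite{DI,KV}. To our knowledge, Theorem~\ref{thm-main} is the first
M-stationarity result for vector rate-independent systems that covers the
singular part of the multipliers. For boxes it also determines the limit of the
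discrete conditions exactly.

Section~\ref{sec-disc} states the assumptions and the discrete scheme, and
Section~\ref{sec-aux} collects the facts about polyhedra that we need. The
optimality conditions are derived in Section~\ref{sec-main} and specialized to
adhesive contact in Section~\ref{sec-adh}. Section~\ref{sec-ex} examines their
sharpness.

\section{Perturbed discretization of problem \eqref{P}}\label{sec-disc}

We write $z=(z_1,\dots,z_{M_0},z_\F)$ with $0\le M_0\le M$ and consider
$$
K_0=\R_+^{M_0}\times\R^{M-M_0},\qquad P=\R_+^{M_0}\times P_\F,\qquad
\Rc_2(\dot z)=\sup_{v\in P}v^\top\dot z .
$$
With $v:=-q(t,\pi,u,z)$, the second inclusion in \eqref{P} means that
$\dot z_\F\in\Nc_{P_\F}(v_\F)$ and that each $z_i$, $i\le M_0$, is nonnegative
and nonincreasing with $\dot z_i\in\Nc_{\R_+}(v_i)$ a.e.\ on $\{z_i>0\}$. A
linear dissipation in these components is included in $q$. The two constraint
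structures analyzed in \cite{AOR} correspond to $M_0=M$ and to $P=\{0\}$. A
factor $[-b,a]$ in $P_\F$ gives the nonsmooth potential of
\cite[Remark~4.6]{AOR}. We assume throughout:
\begin{itemize}
\item[(A1):] $\D$ is symmetric and positive definite, and $\Lambda$, $P_\F$ are
nonempty convex polyhedra.
\item[(A2):] $p$, $q$, $j$ and their Fr\'echet derivatives in $(\pi,u,z)$ are
continuous on $[0,T]\times X\times\R^N\times\R^M$. Uniformly in $t$ and for
$\pi$ in bounded sets, $p$ is Lipschitz in $(u,z)$ and $q$ in $(t,u,z)$.
\item[(A3):] $\nabla_zq$ is symmetric, with eigenvalues bounded below by some
$c_0>0$.
\item[(A4):] $u_0\in\Lambda$, $z_{0,i}>0$ for $i\le M_0$, and
$-q(0,\pi,u_0,z_0)\in P$ for all $\pi\in\Pi$.
\end{itemize}

Let $\tau=T/K$ and $(u^0,z^0)=(u_0,z_0)$. We use the scheme of \cite{AOR}, with
additional perturbations $f=(f^k)$, $g=(g^k)$, where $f^0=0$. For
$k=1,\dots,K$,
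\begin{subequations}\label{scheme}
\begin{align}
r^k&:=f^k-f^{k-1}-\D(u^k-u^{k-1})-\tau p(k\tau,\pi,u^k,z^{k-1})
\in\Nc_\Lambda(u^k),\label{scheme-u}\\
v^k&:=g^k-q(k\tau,\pi,u^k,z^k)
\in\partial\Rc_2(z^k-z^{k-1})+\Nc_{K_0}(z^k).\label{scheme-z}
\end{align}
\end{subequations}
For $i\le M_0$, \eqref{scheme-z} reads $v_i^k\in\Nc_{[0,z_i^{k-1}]}(z_i^k)$. For
$\pi$ in a bounded set and small $\tau$, each step involves the sum of a
continuous strongly monotone map and a maximal monotone one. Hence
\eqref{scheme} has a unique solution $(u,z)=S_\tau(\pi,f,g)$, and the graph of
$S_\tau$ is locally closed. Conversely, any $(u^k,r^k,z^k,v^k)$ satisfying the
two inclusions solves \eqref{scheme} with
\begin{equation}\label{fg}
f^k=\D(u^k-u_0)+\sum_{l\le k}\big(r^l+\tau p(l\tau,\pi,u^l,z^{l-1})\big),
\qquad g^k=v^k+q(k\tau,\pi,u^k,z^k).
\end{equation}
The sequences $f,g,u,z$ carry the maximum norm $\|\cdot\|_\infty$ over $k$. They
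are compared with continuous functions through the values at the times $k\tau$.
The letter $c$ denotes constants independent of $\tau$.

\begin{lemma}\label{lem-state}
For $\Pb\in\Pi$, the state system in \eqref{P} has a Lipschitz solution. For
each of its solutions $(\ub,\zb)\in W^{1,1}$ there are $f_\tau,g_\tau\to0$ with
$S_\tau(\Pb,f_\tau,g_\tau)\to(\ub,\zb)$ as $\tau\to0$.
\end{lemma}

\begin{proof}
Let $f=g=0$, $v^0:=-q(0,\Pb,u_0,z_0)$ and $w^k:=z^k-z^{k-1}$. From
$(r^k)^\top(u^k-u^{k-1})\ge0$ we get
$|u^k-u^{k-1}|\le c\tau(1+|u^k|+|z^{k-1}|)$. Since
$v^{k-1}\in P+\Nc_{K_0}(z^{k-1})$, we have
$(v^{k-1})^\top w^k\le\Rc_2(w^k)\le(v^k)^\top w^k$. Thus
$|w^k|\le c(\tau+|u^k-u^{k-1}|)$ by (A2) and (A3). By Gronwall's lemma the
affine interpolants are equi-Lipschitz, so a subsequence converges uniformly,
with weakly convergent derivatives. Normal cone mappings of closed convex sets
are strongly-weakly closed in $L^2$. We apply this to $\Lambda$, to $P_\F$, and
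to $\R_+$ on every compact interval where the limit $z_i$ is positive. It
follows that the limit is a solution.

For the second claim, let $x$ be a continuous curve in a polyhedron $C$ and
$\eps>0$. Every sufficiently short time interval admits a point $\hat x\in C$
which is $\eps$-close to $x$ on that interval and at which all constraints met
by $x$ on that interval are active. Indeed, otherwise there would be failing
intervals shrinking to some $t^*$, all with the same set of constraints met,
and $\hat x=x(t^*)$ would serve for almost all of them. On such an interval
$\Nc_C(x(t))\subset\Nc_C(\hat x)$.

Let $\bar r=-\D\dot{\ub}-p$ and $\vb=-q$ along the solution. On
$[(k{-}1)\tau,k\tau]$, take such points $u^k$ for $\ub$ and $v_\F^k$ for
$\vb_\F$, let $r^k$ be the integral of $\bar r$, and put $z^k=\zb(k\tau)$. For
$i\le M_0$, put $v_i^k=\vb_i(k\tau)$ if $\zb_i$ is constant on the interval.
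Otherwise $\vb_i$ has a zero there, and we put $v_i^k=0$. The inclusions in
\eqref{scheme} hold, and the perturbations \eqref{fg} tend to zero.
\end{proof}

\section{Notation and auxiliary facts from variational analysis}\label{sec-aux}

We denote by $\hat\Nc_A$ and $\Nc_A$ the Fr\'echet and the limiting normal cone
to a closed set $A$; the graph of $\Nc_A$ is the closure of that of
$\hat\Nc_A$. The coderivative of a map $S$ is
$\coder S(x)(y^*)=\{x^*\,|\,(x^*,-y^*)\in\Nc_{\gph S}(x,S(x))\}$. We use three
finite-dimensional facts from \cite{RW}.
\begin{itemize}
\item[(F1):] If $\Phi$ is $C^1$ with surjective derivative, then
$\Nc_{\Phi^{-1}(A)}(x)=\nabla\Phi(x)^\top\Nc_A(\Phi(x))$. Normal cones to
products are products of normal cones (Exercise~6.7, Proposition~6.41).
\item[(F2):] A single-valued $S$ with locally closed graph is Lipschitz near
$x$ if and only if $\coder S(x)(0)=\{0\}$ (Theorem~9.40).
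\item[(F3):] Let $S$ be locally Lipschitz, $A$ affine and $\varphi$ of class
$C^1$. A minimizer $\lambda$ of $\varphi(\lambda,S(A\lambda))$ over a closed
set $\Delta$ satisfies
$0\in\nabla_1\varphi+\nabla A^\top\coder S(A\lambda)(\nabla_2\varphi)
+\Nc_\Delta(\lambda)$ (Theorems~8.15, 10.6, 10.49).
\end{itemize}
For a nonempty polyhedron $C=\{x\in\R^n\,|\,a_l^\top x\le b_l\text{ for all }l\}$
with $a_l\ne0$, define
$$
\Mc_C(x,y):=\big\{(\nu,\mu)\,\big|\ \nu\in\Nc_C(x),\ \
(\mu,y)\in\Nc_{\gph\Nc_C}(x,\nu)\big\}.
$$
Below, the arguments $(x,y)$ will converge uniformly and the values $(\nu,\mu)$
only weakly.

\begin{lemma}\label{lem-M}
{\rm(i)} The graph of $\Mc_C$ is closed. Each value is a finite union of
polyhedral convex cones, so its convex hull is closed. Moreover,
$\Mc_C(x',y')\subset\Mc_C(x,y)$ for all $(x',y')$ near $(x,y)$.

{\rm(ii)} If $(\nu,\mu)\in\Mc_C(x,y)$, then $\mu=\sum_{l\in I}m_la_l$ with
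linearly independent $a_l$, $m_l\ne0$ and $m_la_l^\top y\le0$ for $l\in I$. In
particular, $\mu^\top y\le0$.
\end{lemma}

\begin{proof}
Let $x$ have the active set $I_0$ and let $\nu$ be a combination of the $a_l$,
$l\in I_+\subset I_0$, with positive coefficients. By
\cite[proof of Theorem~2]{DR},
$\hat\Nc_{\gph\Nc_C}(x,\nu)=\mathcal K^\circ\times\mathcal K$, where
$$
\mathcal K=\{y\,|\ a_l^\top y=0\text{ for }l\in I_+,\ \
a_l^\top y\le0\text{ for }l\in I_0\setminus I_+\}.
$$
Taking closures, we see that $\gph\Mc_C$ is a finite union of products
$F\times\mathcal K\times\operatorname{cone}\{a_l\}_{l\in I_+}\times
\mathcal K^\circ$ with closed faces $F$. This gives (i). Every
$\mu\in\mathcal K^\circ$ equals $\sum_{l\in I_0}m_la_l$ with $m_l\ge0$ outside
$I_+$, so that $m_la_l^\top y\le0$ for $y\in\mathcal K$. Carath\'eodory's
theorem for the cone generated by the vectors $m_la_l$ gives (ii).
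\end{proof}

\begin{example}\label{ex-box}
Let $C$ be a closed interval with nonempty interior. At interior points,
$\Mc_C(x,y)=\{(0,0)\}$. At the left endpoint,
\begin{equation}\label{M1}
\Mc_C(x,y)=\begin{cases}
\{0\}\times\R_-&\text{if }y>0,\\
\R_-\times\R&\text{if }y=0,\\
\{(0,0)\}&\text{if }y<0,
\end{cases}
\end{equation}
and at the right endpoint all signs are reversed. If $C=\{x\}$, then
$\Mc_C(x,0)=\R^2$ and $\Mc_C(x,y)=\emptyset$ for $y\ne0$. For a \emph{box},
i.e.\ a product of closed intervals, $\Mc_C(x,y)$ is the product of these sets
and is therefore convex.
\end{example}

The convex body in the next proof is of the type introduced by Dupuis and Ishii
\cite{DI} for the Skorokhod problem; see also \cite{KV}. We need its support
function.

\begin{lemma}\label{lem-V}
For every symmetric positive definite matrix $G$ there is a norm $V$ on $\R^n$
such that
$$
V(y-G\mu)\ge V(y)+|\mu|\qquad\text{whenever }(\nu,\mu)\in\Mc_C(x,y).
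$$
\end{lemma}

\begin{proof}
Only Lemma~\ref{lem-M}(ii) is used. Passing to $G^{-1/2}y$, $G^{1/2}\mu$,
$G^{1/2}a_l$ and rescaling, we may assume that $G$ is the identity and
$|a_l|=1$. Let $\mathcal L$ consist of all subspaces spanned by some of the
$a_l$, including $\{0\}$. Choose $\rho>0$ with $\dist(a_l,L)\ge\rho$ whenever
$a_l\notin L\in\mathcal L$. Put $\omega_0=0$,
$\omega_{d+1}^2=\omega_d^2+(\omega_d+1)^2/\rho^2$ and $R=\omega_n+1$. With
$\zeta_L$ the component of $\zeta$ orthogonal to $L$, let $V$ be the support
function of the symmetric convex body
$$
\mathcal B=\big\{\zeta\,\big|\ |\zeta_L|^2\le R^2-\omega_{\dim L}^2
\text{ for all }L\in\mathcal L\big\}.
$$
Let $\zeta$ maximize $y^\top\zeta$ on $\mathcal B$. By Slater's condition, $y$
is a nonnegative combination of the $\zeta_L$ whose constraints are active.
Consider an active $L$ of dimension $d$. Since $|\zeta|\le R$, we have
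$|\zeta-\zeta_L|\le\omega_d$. If $a_l\in L$, then $a_l^\top\zeta_L=0$.
Otherwise the constraint for $L'=L+\R a_l$ yields
$$
(a_l^\top\zeta_L)^2=\dist(a_l,L)^2\big(|\zeta_L|^2-|\zeta_{L'}|^2\big)
\ge(\omega_d+1)^2 .
$$
Consequently, $a_l^\top y>0$ implies $a_l^\top\zeta\ge1$, and $a_l^\top y<0$
implies $a_l^\top\zeta\le-1$.

Now write $\mu$ as in Lemma~\ref{lem-M}(ii) and choose $w$ with
$m_la_l^\top w<0$ for all $l\in I$. For $\eps>0$, a maximizer $\zeta$
associated with $y+\eps w$ satisfies $-\zeta^\top\mu\ge\sum|m_l|\ge|\mu|$. Hence
$V(y+\eps w-\mu)\ge V(y+\eps w)+|\mu|$. Let $\eps\to0$.
\end{proof}

\section{Limits of discrete multipliers and first-order necessary optimality
conditions for \eqref{P}}\label{sec-main}

We begin with one irreversible component. For $z^0>0$, let
$$
\mathcal Q=\big\{(z,v)\in\R^{2K}\,\big|\ v^k\in\Nc_{[0,z^{k-1}]}(z^k),\
k=1,\dots,K\big\}.
$$
In \cite{ACP} and \cite[Proposition~4.3]{AOR}, $\Nc_{\mathcal Q}$ is expressed
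by unions and intersections over $K$-tuples of strata. For $K\to\infty$ we need
a closed form, and two indices turn out to suffice.

\begin{lemma}\label{lem-Q}
Let $(z,v)\in\mathcal Q$. Then $(\gamma,\delta)\in\Nc_{\mathcal Q}(z,v)$ if and
only if there are $1\le k^-\le k^+\le K+1$ such that, with
$\eta^k:=\sum_{k\le l<k^-}\gamma^l$,
\begin{itemize}
\item[\rm(a)] $(z^k-z^{k-1},\delta^k)\in\Mc_{\R_+}(v^k,\eta^k)$ for $k<k^-$;
\item[\rm(b)] $v^k\ge0$ for $k<k^+$, while $z^k=0$ and $v^k\le0$ for
$k\in\{k^-,k^+\}\setminus\{K+1\}$;
\item[\rm(c)] $\sum_{k^-\le l<k^+}\gamma^l\le0$, \ $\delta^k\ge0$ for
$k\ge k^-$, and $\delta^k=0$ if $k>k^-$ or $k\ge k^+$.
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $k^\pm$ the conditions are closed, so it suffices to prove necessity
for Fr\'echet normals. Let $k^-$ be the first index with $z^k=0$, and $k^+$ the
first index $k\ge k^-$ with $v^k<0$; a nonexistent index is set to $K+1$. Then
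(b) holds. For $k<k^-$ we may move $(v^k,z^k-z^{k-1})$ slightly within
$\gph\Nc_{\R_+}$, shifting $z^k,\dots,z^{k^--1}$ by the same amount. This gives
(a). We may also raise all $z^l$, $k^-\le l<k^+$, to a common small value, vary
$v^k$ freely for $k>k^-$, decrease $v^{k^-}$, and increase it if $k^+=k^-$.
This gives (c).

Conversely, assume (a)--(c). For $k<k^-$ choose
$(\tilde v^k,\tilde w^k)\in\gph\Nc_{\R_+}$, arbitrarily close to
$(v^k,z^k-z^{k-1})$, at which $(\delta^k,\eta^k)$ is a Fr\'echet normal. We can
arrange that $\tilde z^k:=z^0+\sum_{l\le k}\tilde w^l>0$ for $k<k^-$: if
$z^{k^--1}=0$, then one increment is negative and can be increased first. For
$k\ge k^-$ put $\tilde z^k=0$. Perturb $v^k$ to a positive $\tilde v^k$ for
$k^-<k<k^+$ and to a negative one for $k=k^+$, and keep the remaining values.
Near $(\tilde z,\tilde v)$, the set $\mathcal Q$ is described by the following
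independent conditions: $(v^k,z^k-z^{k-1})\in\gph\Nc_{\R_+}$ for $k<k^-$;
$z^k=0$ for $k\ge k^+$; and, if $k^-<k^+$, $z^{k^-}=\dots=z^{k^+-1}$ with
$(z^{k^-},v^{k^-})\in\gph\Nc_{\R_+}$ near $(0,0)$. By (c), $(\gamma,\delta)$ is
a Fr\'echet normal at $(\tilde z,\tilde v)$.
\end{proof}

Let $(u,z)=S_\tau(\pi,f,g)$. A superscript $k$ on $p$ or $q$ refers to the
arguments in \eqref{scheme}, and $j^k$ has the arguments of $q^k$. We call
$(\alpha,\beta,\gamma,\delta)$ a \emph{discrete multiplier for} $(u^*,z^*)$ if,
with $\beta^{K+1}=0$ and $\eta_\F^k:=\sum_{l\ge k}\gamma_\F^l$,
\begin{subequations}\label{dadj}
\begin{align}
-u^{*k}&=\alpha^k-\D(\beta^k-\beta^{k+1})-\tau(\nabla_up^k)^\top\beta^k
-(\nabla_uq^k)^\top\delta^k,\label{dadj-u}\\
-z^{*k}&=\gamma^k-(\nabla_zq^k)^\top\delta^k
-\tau(\nabla_zp^{k+1})^\top\beta^{k+1},\label{dadj-z}\\
(r^k,\alpha^k)&\in\Mc_\Lambda(u^k,\beta^k),\qquad
(z_\F^k-z_\F^{k-1},\delta_\F^k)\in\Mc_{P_\F}(v_\F^k,\eta_\F^k)\label{dadj-M}
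\end{align}
\end{subequations}
for all $k$, and if each component $i\le M_0$ satisfies (a)--(c) with some
indices $k_i^\pm$. For the data common to both papers, this is the adjoint
system of \cite{AOR}, with $\beta$ rescaled by $\tau$.

\begin{lemma}\label{lem-coder}
Restrict $\pi$ to a finite-dimensional affine subspace of $X$. Then
$\coder S_\tau(\pi,f,g)(u^*,z^*)$ consists of the triples
$$
\pi^*=-\sum_k\big(\tau(\nabla_\pi p^k)^\top\beta^k
+(\nabla_\pi q^k)^\top\delta^k\big),\qquad
f^{*k}=\beta^k-\beta^{k+1},\qquad g^{*k}=\delta^k
$$
generated by the discrete multipliers for $(u^*,z^*)$.
\end{lemma}

\begin{proof}
The map $(\pi,f,g,u,z)\mapsto(u,r,z,v)$ defined in \eqref{scheme} has a
surjective derivative. Under it, $\gph S_\tau$ is the preimage of a product of
copies of $\gph\Nc_\Lambda$, copies of $\mathcal Q$, and the set given by
$(v_\F^k,z_\F^k-z_\F^{k-1})\in\gph\Nc_{P_\F}$ for all $k$. Apply (F1) and
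Lemma~\ref{lem-Q}, using the increments of $z_\F$ as coordinates in the last
factor.
\end{proof}

\begin{proposition}\label{prop-bound}
Let $(\ub,\zb)$ solve the state system for $\Pb\in\Pi$. There are
$\eps_0,c>0$ such that, if $\tau$, $\|\pi-\Pb\|$ and
$\|(u,z)-(\ub,\zb)\|_\infty$ are smaller than $\eps_0$, every discrete
multiplier satisfies
$$
\sum_k\big(|\alpha^k|+|\beta^k-\beta^{k+1}|+|\gamma^k|+|\delta^k|\big)
\le c\sum_k\big(|u^{*k}|+|z^{*k}|\big).
$$
\end{proposition}

\begin{proof}
For small $\eps_0$, all derivatives of $p^k$ and $q^k$ are uniformly bounded.
Put
$$
B^k=\nabla_zq^k,\qquad e^k=\gamma^k-B^k\delta^k,\qquad
\Gamma_k=\sum_{l\ge k}|\gamma^l|,\qquad E_k=\sum_{l\ge k}|e^l| .
$$
Set $k_i^-=K+1$ for $i>M_0$ and $I_k=\{i\,|\,k<k_i^-\}$. Then
$|\eta^k|\le\Gamma_k$, and $\gamma_i^k=\eta_i^k-\eta_i^{k+1}$ for $i\in I_k$.

\emph{Step 1: one arbitrary index.} Lemma~\ref{lem-M}(ii) gives
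$\sum_{i\in I_k}\eta_i^k\delta_i^k\le0$. If $i\notin I_k$ and $\delta_i^k\ne0$,
then (c) gives $k=k_i^-<k_i^+$, $\delta_i^k>0$ and
$\gamma_i^k\le\Gamma_{k+1}$. Thus
$(\gamma^k)^\top\delta^k\le c\,\Gamma_{k+1}|\delta^k|$, and by (A3)
\begin{equation}\label{onestep}
c_0|\delta^k|\le c\,\Gamma_{k+1}+|e^k|,\qquad
\Gamma_k\le c(\Gamma_{k+1}+E_k).
\end{equation}

\emph{Step 2: many consecutive indices.} Let $\bar B(t)$ be $\nabla_zq$ along
$(\Pb,\ub,\zb)$. For each $t$ and each index set $I$ containing all $i>M_0$,
let $V_{t,I}$ be the norm of Lemma~\ref{lem-V} for the submatrix
$\bar B(t)_{II}$ and the corresponding factor of $P$. Choose $\theta_t>0$ with
$2\theta_tV_{t,I}\le|\cdot|$ for all $I$. By compactness, $[0,T]$ splits into
finitely many intervals, on each of which
$\|\bar B(\cdot)-\bar B(t)\|\le\theta_t/2$ for some $t$. For small $\eps_0$, we
have $\|B^k-\bar B(t)\|\le\theta_t$ whenever $k\tau$ is in that interval.

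Remove the at most $M_0$ indices $k_i^-$. The others form a number of blocks of
consecutive indices, bounded independently of $\tau$, such that in each block
$I_k=I$ is constant and $k\tau$ stays in one interval. There $\delta^k$
vanishes outside $I$ and
$\eta_I^{k+1}=\eta_I^k-B_{II}^k\delta_I^k-e_I^k$. Hence
$$
V_{t,I}(\eta_I^{k+1})\ge V_{t,I}(\eta_I^k)+\tfrac12|\delta^k|-c|e^k| .
$$
Summing up to the last index $k'$ of the block and using
$|\gamma^l|\le c|\delta^l|+|e^l|$, we get $\Gamma_k\le c(\Gamma_{k'+1}+E_k)$.
Together with \eqref{onestep} at the removed indices, a bounded number of such
estimates yields $\Gamma_k\le cE_k$. By (A3) and \eqref{dadj-z},
\begin{equation}\label{zbound}
\sum_{l\ge k}\big(|\gamma^l|+|\delta^l|\big)\le cE_k
\le c\sum_{l\ge k}\big(|z^{*l}|+\tau|\beta^l|\big).
\end{equation}

\emph{Step 3: the coupling.} Let $V$ be the norm for $\Lambda$ and
$G=\D^{-1}$. By \eqref{dadj-u},
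$$
V(\beta^k)+|\alpha^k|\le V(\beta^{k+1})
+c\big(|u^{*k}|+\tau|\beta^k|+|\delta^k|\big).
$$
Summation and \eqref{zbound} give
$|\beta^k|+\sum_{l\ge k}|\alpha^l|
\le c\sum_{l\ge k}(|u^{*l}|+|z^{*l}|+\tau|\beta^l|)$. For small $\tau$,
Gronwall's lemma bounds $\max_k|\beta^k|$ and $\sum_k|\alpha^k|$. The remaining
terms are bounded by \eqref{zbound} and \eqref{dadj-u}.
\end{proof}

\begin{corol}\label{cor-S}
For each $\Pb\in\Pi$ the state system has exactly one solution $S(\Pb)$. For
small $\tau$, the maps $S_\tau$ are Lipschitz on a ball around $(\Pb,0,0)$,
with radius and constant independent of $\tau$. Moreover,
$S_\tau(\pi,f,g)\to S(\Pb)$ as $(\tau,\pi,f,g)\to(0,\Pb,0,0)$.
\end{corol}

\begin{proof}
Fix any solution $(\ub,\zb)$ and restrict $\pi$ to a finite-dimensional affine
subspace through $\Pb$; the constants will not depend on it. Wherever the
hypothesis of Proposition~\ref{prop-bound} holds, Lemma~\ref{lem-coder} and
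(F2) show that $S_\tau$ is locally Lipschitz. The gradients of its coordinates,
where they exist, belong to the coderivative at unit vectors. They are thus
bounded by $c$ in the norm dual to $\|\pi\|+\|f\|_\infty+\|g\|_\infty$, and so
the local Lipschitz constant is at most $c$.

Take $f_\tau,g_\tau$ from Lemma~\ref{lem-state} and follow a segment from
$(\Pb,f_\tau,g_\tau)$ to a point of the ball of radius $\eps_1<\eps_0$ around
$(\Pb,0,0)$. As long as the hypothesis holds, the state is within
$o(1)+2c\eps_1$ of $(\ub,\zb)$, which is less than $\eps_0/2$ for small
$\eps_1$ and $\tau$. By closedness of the graph and local continuity, the
hypothesis holds on the whole segment, hence on the ball. This proves the
Lipschitz estimate and the convergence to $(\ub,\zb)$. As that solution was
arbitrary, it is unique.
\end{proof}

We can now formulate the continuous adjoint system. Fix $\Pb\in\Pi$ and
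$(\ub,\zb)=S(\Pb)$, and let again $\bar r=-\D\dot{\ub}-p$ and $\vb=-q$. For a
closed set $\Sigma\subset[0,1]$ containing $0$ and $1$, the \emph{gaps} are the
components of $[0,1]\setminus\Sigma$, and
$\lfloor s\rfloor:=\max(\Sigma\cap[0,s])$. Primes denote derivatives in $s$.
Given a nondecreasing Lipschitz surjection $\vt:[0,1]\to[0,T]$, we put
$$
\su=\ub\circ\vt,\qquad\sz=\zb\circ\vt,\qquad\sv=\vb\circ\vt,\qquad
\sr(s)=\frac{\mathrm d}{\mathrm ds}\int_0^{\vt(s)}\bar r\dt,
$$
and we evaluate the derivatives of $p,q,j$ at $(\vt(s),\Pb,\su(s),\sz(s))$.

\begin{definition}\label{def-M}
An \emph{M-multiplier} at $\Pb$ consists of $\Sigma$ and $\vt$ as above, a
Lipschitz function $\beta$ with $\beta(1)=0$, functions
$\alpha,\gamma,\delta\in L^\infty(0,1)$, and points $s_i^-\le s_i^+$ of
$\Sigma$ for $i\le M_0$, subject to the following conditions. We set $s_i^-=1$
for $i>M_0$ and $\eta_i(s):=\int_{\min(s,s_i^-)}^{s_i^-}\gamma_i$ for all $i$.

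(M1) $\vt,\alpha,\gamma,\delta$ are constant on each gap, and a.e.\ in $(0,1)$
\begin{subequations}\label{adj}
\begin{align}
-\vt'\nabla_uj&=\alpha+\D\beta'-\vt'(\nabla_up)^\top\beta
-(\nabla_uq)^\top\delta,\\
-\vt'\nabla_zj&=\gamma-(\nabla_zq)^\top\delta-\vt'(\nabla_zp)^\top\beta .
\end{align}
\end{subequations}

(M2) The relation
\begin{equation}\label{Mrel}
(\nu(s),\mu(s))\in\begin{cases}
\Mc_C\big(x(s),y(\lfloor s\rfloor)\big)&\text{if }s\notin\Sigma,\\
\co\Mc_C\big(x(s),y(s)\big)&\text{if }s\in\Sigma
\end{cases}
\end{equation}
holds for a.a.\ $s$ with $(C,x,y,\nu,\mu)=(\Lambda,\su,\beta,\sr,\alpha)$ and
with $(P_\F,\sv_\F,\eta_\F,\sz_\F',\delta_\F)$. For $i\le M_0$, it holds for
a.a.\ $s<s_i^-$ with $(\R_+,\sv_i,\eta_i,\sz_i',\delta_i)$.

(M3) For $i\le M_0$, $\sv_i\ge0$ on $[0,s_i^+]$, and $\sz_i=\sv_i=0$ on
$\{s_i^-,s_i^+\}\setminus\{1\}$. Further,
$\int_{s_i^-}^{s_i^+}\gamma_i\ds\le0$, \ $\delta_i\ge0$ a.e.\ on $(s_i^-,1)$,
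and $\delta_i(s)=0$ for a.a.\ $s$ with $\lfloor s\rfloor>s_i^-$ or $s>s_i^+$.

We denote by $\Gc(\Pb)\subset X^*$ the set of all functionals
\begin{equation}\label{xi}
\xi=\int_0^1\Big(\vt'\nabla_\pi j-\vt'(\nabla_\pi p)^\top\beta
-(\nabla_\pi q)^\top\delta\Big)\ds
\end{equation}
generated by M-multipliers.
\end{definition}

The discrete counterpart $\Gc_\eps(\Pb)$ is the set of all
\begin{equation}\label{dxi}
\xi=\sum_k\Big(\tau\nabla_\pi j^k-\tau(\nabla_\pi p^k)^\top\beta^k
-(\nabla_\pi q^k)^\top\delta^k\Big)
\end{equation}
generated by discrete multipliers for $(u^*,z^*)$ at $S_\tau(\pi,f,g)$, where
each of
$$
\tau,\qquad\|\pi-\Pb\|,\qquad\|f\|_\infty,\qquad\|g\|_\infty,\qquad
\sum_k\big|(u^{*k},z^{*k})-\tau\nabla_{(u,z)}j^k\big|
$$
is at most $\eps$. Let $\Gc_0(\Pb):=\bigcap_{\eps>0}\cl\Gc_\eps(\Pb)$, with
closures taken in the norm of $X^*$.

\begin{proposition}\label{prop-limit}
If $\xi_n\in\Gc_{\eps_n}(\Pb)$ and $\eps_n\to0$, then a subsequence converges
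in norm to an element of $\Gc(\Pb)$. Consequently, $\Gc_0(\Pb)$ is a compact
subset of $\Gc(\Pb)$.
\end{proposition}

\begin{proof}
\emph{Step 1: reparametrization.} For each $n$, let
$\Sigma_n=\{0=s_0<\dots<s_K=1\}$ be the grid whose $k$-th \emph{cell}
$(s_{k-1},s_k)$ has length proportional to
$$
\tau+|\alpha^k|+|\beta^k-\beta^{k+1}|+|\gamma^k|+|\delta^k| .
$$
The sum of these numbers is bounded by Corollary~\ref{cor-S} and
Proposition~\ref{prop-bound}. On the $k$-th cell put
$(\alpha_n,\gamma_n,\delta_n)=(\alpha^k,\gamma^k,\delta^k)/(s_k-s_{k-1})$. Let
$\vt_n,\beta_n,\eta_n$ be affine on the cells, with the values $k\tau$,
$\beta^{k+1}$, $\eta^{k+1}$ at $s_k$, and let $s_{i,n}^\pm=s_{k_i^\pm-1}$. The
first three functions are uniformly bounded and the last three are
equi-Lipschitz.

Along a subsequence, $\Sigma_n\to\Sigma$ in the Hausdorff metric,
$s_{i,n}^\pm\to s_i^\pm\in\Sigma$, $(\alpha_n,\gamma_n,\delta_n)$ converges
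weakly* to $(\alpha,\gamma,\delta)$, and $(\vt_n,\beta_n,\eta_n)$ converges
uniformly to $(\vt,\beta,\eta)$. Here $\eta$ is related to $\gamma$ as in
Definition~\ref{def-M}. Regard $u^k$, $z^k$, $v^k$ and $\sum_{l\le k}r^l$ as
functions constant on the cells. By Corollary~\ref{cor-S} and \eqref{fg}, they
converge uniformly to $\su$, $\sz$, $\sv$ and $\int_0^s\sr$.

\emph{Step 2: condition {\rm(M1)}.} For a gap of $\Sigma$, the cells containing
its midpoint converge to that gap. On them $\alpha_n,\gamma_n,\delta_n$ are
constant and $\vt_n$ increases by $\tau\to0$. So $\vt,\alpha,\gamma,\delta$ are
constant on the gap.

Divide \eqref{dadj-u} and \eqref{dadj-z} by $s_k-s_{k-1}$, which turns $\tau$
into $\vt_n'$. In the terms containing $\vt_n'$, replace $\beta^k$ and
$\beta^{k+1}$ by $\beta_n$. The error in $L^1$ is at most
$c\tau\sum_k|\beta^k-\beta^{k+1}|\to0$. All coefficients converge uniformly, so
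\eqref{adj} follows. In the same way \eqref{dxi} tends to \eqref{xi}. This
convergence is in norm, because the limiting operator-valued coefficients are
continuous in $s$ and hence uniform limits of step functions.

\emph{Step 3: condition {\rm(M2)}.} Write any of the discrete relations in
\eqref{dadj-M} or (a) as $(\nu^k,\mu^k)\in\Mc_C(x^k,y^k)$. For (a) we work to
the left of $s_i^-$, so that the cells used below satisfy $k<k_i^-$ for large
$n$.

If a cell converges to a gap $(\sigma,\tilde\sigma)$, then
$(x^k,y^k)\to(x(\sigma),y(\sigma))$ and
$(\nu^k,\mu^k)\to\int_\sigma^{\tilde\sigma}(\nu,\mu)$. On the gap $x$, $\nu$
and $\mu$ are constant. Since $\Mc_C$ has a closed graph and conical values,
\eqref{Mrel} holds there.

Almost every $s\in\Sigma$ is a Lebesgue point of $(\nu,\mu)$ and a limit of
points $\sigma\in\Sigma$ with $\sigma>s$. Fix such a $\sigma$ close to $s$, and
choose nodes of $\Sigma_n$ converging to $s$ and to $\sigma$. For large $n$,
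Lemma~\ref{lem-M}(i) gives $\Mc_C(x^k,y^k)\subset\Mc_C(x(s),y(s))$ for all
cells between these nodes. Summing over these cells and letting $n\to\infty$,
we find that $\int_s^\sigma(\nu,\mu)$ lies in the closed convex cone
$\co\Mc_C(x(s),y(s))$. Divide by $\sigma-s$ and let $\sigma\to s$.

\emph{Step 4: condition {\rm(M3)}.} The statements on $\sz_i$ and $\sv_i$
follow from (b) by uniform convergence; note that $s_i^->0$ because
$z_{0,i}>0$. The inequalities for $\gamma_i$ and $\delta_i$, and $\delta_i=0$
on $(s_i^+,1)$, follow from (c) by weak* convergence. Let $\sigma\in\Sigma$
with $\sigma>s_i^-$. Nodes converging to $\sigma$ eventually exceed
$s_{i,n}^-$, and by (c) the $i$-th component of $\delta_n$ vanishes to their
right. Hence $\delta_i=0$ a.e.\ on $(\sigma,1)$, which completes (M3).

Finally, for any sequence in the closed set $\Gc_0(\Pb)$, its $n$-th term is
within $1/n$ of $\Gc_{1/n}(\Pb)$. The first assertion thus gives both the
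compactness and the inclusion.
\end{proof}

For boxes, this limit passage loses no information.

\begin{proposition}\label{prop-exact}
If $\Lambda$ and $P_\F$ are boxes, then $\Gc(\Pb)=\Gc_0(\Pb)$.
\end{proposition}

\begin{proof}
Take an M-multiplier and a small $h>0$.

\emph{Step 1: the grid.} Choose a finite set $\Sigma_h\subset\Sigma$ containing
$0$, $1$ and all $s_i^\pm$, such that consecutive points either bound a gap or
are at most $h$ apart. As $\vt(\Sigma)=[0,T]$, there are $K+1$ points of
$\Sigma$, including $0$ and $1$, at which $\vt$ takes the values $k\tau$. Add
the missing points of $\Sigma_h$ and delete equally many points not in
$\Sigma_h$. This gives nodes $0=s_0<\dots<s_K=1$ in $\Sigma$, and each cell is
a gap or has length at most $h$. The increments $\tau_k=\vt(s_k)-\vt(s_{k-1})$
are nonnegative and sum to $K\tau$, and the number of those different from
$\tau$ is bounded independently of $K$. So we can choose $K$ with
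\begin{equation}\label{grid}
\tau+\sum_k|\tau_k-\tau|\le h .
\end{equation}

\emph{Step 2: the inclusions.} Put $z^k=\sz(s_k)$, let
$r^k,\alpha^k,\delta^k$ be the integrals of $\sr,\alpha,\delta$ over the $k$-th
cell, and define $k_i^\pm$ by $s_{k_i^\pm-1}=s_i^\pm$. Provisionally, let
$u^k,v^k,\beta^k,\eta^k$ be the values of $\su,\sv,\beta,\eta$ at $s_{k-1}$,
and let $\beta^{K+1}=0$, $\eta^{K+1}=0$.

By Example~\ref{ex-box}, (M2) splits into scalar relations without convex
hulls. Consider one of them, $(C,x,y,\nu,\mu)$, on a cell where it is required.
If the cell is a gap, then $(\nu^k,\mu^k)\in\Mc_C(x^k,y^k)$ already. Otherwise
we make two corrections. If $x$ attains an endpoint of $C$ on the closed cell,
we let $x^k$ be this endpoint, which is unique for small $h$. If $y$ has a zero
on the closed cell, we let $y^k=0$. Example~\ref{ex-box} now shows that
$\Mc_C(x(s),y(\lfloor s\rfloor))\subset\Mc_C(x^k,y^k)$ on the cell. The latter
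set is a closed convex cone, so integration gives
$(\nu^k,\mu^k)\in\Mc_C(x^k,y^k)$. The corrections of $x$ are uniformly $o(1)$
as $h\to0$. Since $y$ is Lipschitz and $y'=0$ a.e.\ on $\{y=0\}$,
\begin{equation}\label{snap}
\sum_k|y^k-y(s_{k-1})|\le\int_{\{0<|y|\le ch\}}|y'|\ds\to0 .
\end{equation}
Put $\gamma_i^k=\eta_i^k-\eta_i^{k+1}$ for $k<k_i^-$, with $k_i^-=K+1$ if
$i>M_0$. For $k\ge k_i^-$, let $\gamma_i^k$ be the integral of $\gamma_i$ over
the cell. Then \eqref{dadj-M} and (a) hold, while (b) and (c) follow from (M3).
The inclusions in \eqref{scheme} hold as well, since $z_i^{k-1}=z_i^k=0$ for
$k\ge k_i^-$.

\emph{Step 3: the residuals.} With $\pi=\Pb$, define $f,g$ by \eqref{fg} and
$u^*,z^*$ by \eqref{dadj-u}, \eqref{dadj-z}. By \eqref{grid},
$|\vt(s_k)-k\tau|\le h$, so $f,g\to0$. Since $\vt'=0$ on gaps and the other
cells are short, \eqref{grid} and \eqref{snap} give
$$
\sum_k\Big|\tau\beta^k-\int_{s_{k-1}}^{s_k}\vt'\beta\ds\Big|
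+\tau\sum_k|\beta^k-\beta^{k+1}|\to0 .
$$
The discrete coefficients are uniformly close to the continuous ones on their
cells. Integrating \eqref{adj} over the cells and using \eqref{grid} and
\eqref{snap} again, we obtain
$\sum_k|(u^{*k},z^{*k})-\tau\nabla_{(u,z)}j^k|\to0$. For the same reasons
\eqref{dxi} tends to \eqref{xi}. Hence $\Gc(\Pb)\subset\Gc_0(\Pb)$, and the
opposite inclusion is in Proposition~\ref{prop-limit}.
\end{proof}

\begin{thm}[M-stationarity in continuous time]\label{thm-main}
Assume {\rm(A1)--(A4)}, and let $\Pb$ be a local minimizer of
$\tilde J(\pi):=J(\pi,S(\pi))$ on $\Pi$. Then there is an M-multiplier at $\Pb$
such that
\begin{equation}\label{stat}
0\in\int_0^1\Big(\vt'\nabla_\pi j-\vt'(\nabla_\pi p)^\top\beta
-(\nabla_\pi q)^\top\delta\Big)\ds+\Nc_\Pi(\Pb).
\end{equation}
If $\Lambda$ and $P_\F$ are boxes, then the convex hull in \eqref{Mrel} can be
omitted, and the functionals generated by M-multipliers are exactly the limits
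of the discrete ones, i.e.\ $\Gc(\Pb)=\Gc_0(\Pb)$.
\end{thm}

\begin{proof}
Fix $\pi_1,\dots,\pi_d\in\Pi$ and put
$$
\pi(\lambda)=\Pb+\sum_l\lambda_l(\pi_l-\Pb),\qquad
\Delta=\Big\{\lambda\in\R_+^d\,\Big|\ \sum_l\lambda_l\le\rho\Big\}.
$$
Take $\rho\in(0,1]$ so small that $\Pb$ minimizes $\tilde J$ on $\pi(\Delta)$
and that $\pi(\Delta)\times\{(0,0)\}$ lies inside the ball of
Corollary~\ref{cor-S}. Let $\tilde J_\tau(\pi)=\tau\sum_kj^k$, evaluated at
$S_\tau(\pi,0,0)$, and let $\lambda_\tau$ minimize
$\tilde J_\tau(\pi(\lambda))+|\lambda|^2$ over $\Delta$. For a cluster point
$\lambda^*$ as $\tau\to0$, Corollary~\ref{cor-S} at $\pi(\lambda^*)$ and at
$\Pb$ gives $\tilde J(\pi(\lambda^*))+|\lambda^*|^2\le\tilde J(\Pb)$. Hence
$\lambda_\tau\to0$.

For small $\tau$ we thus have $\Nc_\Delta(\lambda_\tau)\subset\R_-^d$. By (F3)
and Lemma~\ref{lem-coder} there are $\xi_\tau\in\Gc_{\eps_\tau}(\Pb)$, with
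$\eps_\tau\to0$, such that
$\langle\xi_\tau,\pi_l-\Pb\rangle\ge-2\lambda_{\tau,l}$ for all $l$.
Proposition~\ref{prop-limit} yields $\xi\in\Gc_0(\Pb)$ with
$\langle\xi,\pi_l-\Pb\rangle\ge0$ for $l=1,\dots,d$.

Therefore the compact sets
$\{\xi\in\Gc_0(\Pb)\,|\,\langle\xi,\pi-\Pb\rangle\ge0\}$, $\pi\in\Pi$, have the
finite intersection property. A common point belongs to $\Gc(\Pb)$ and
satisfies \eqref{stat}. The last assertion follows from Example~\ref{ex-box}
and Proposition~\ref{prop-exact}.
\end{proof}

\begin{remark}[Meaning in physical time]
The images of $\alpha\ds$ and $\delta\ds$ under $\vt$ are measures on $[0,T]$,
and $\beta,\eta$ become arcs of bounded variation. An interval on which $\vt$
is constant describes the interior of a jump. For $i\le M_0$ and $s<s_i^-$,
\eqref{M1} gives the complementarity relations $\sv_i\delta_i=0$ and
$\sz_i'\eta_i=0$, and the Clarke-type inequality $\eta_i\delta_i\le0$. It gives
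more where $\eta_i<0$. There $\delta_i$ vanishes, except on gaps across which
$\eta_i$, read backwards in time, returns all the way to zero.
\end{remark}

\begin{remark}[Convergence of stationary points]
Let $\pi_\tau\in\Pi$ be M-stationary for the unperturbed discrete problems,
i.e.\ $0\in\xi_\tau+\Nc_\Pi(\pi_\tau)$ with $\xi_\tau$ as in \eqref{dxi} and
$(u^{*k},z^{*k})=\tau\nabla_{(u,z)}j^k$. By Proposition~\ref{prop-limit}, every
cluster point $\Pb\in\Pi$ as $\tau\to0$ satisfies \eqref{stat}. The points
$\pi_\tau$ need not be minimizers.
\end{remark}

\section{Visco-elastic adhesive contact and its identification}\label{sec-adh}

Consider the adhesive Signorini problem of \cite[Section~5]{AOR} for a
Kelvin--Voigt body, cf.\ \cite{Rou}, discretized in space only. Let $u$ collect
the nodal displacements outside the Dirichlet boundary, in normal and
tangential coordinates at the contact nodes. With nodal quadrature weights
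$w_i>0$ for the adhesive terms, $p$ and $q$ are the partial gradients of
$$
\mathcal E=\tfrac12u^\top Au-\ell(t)^\top u+\tfrac12z^\top Bz-b^\top z
+\sum_iw_iz_i\Big(\tfrac12\kappa_{\mathrm N,i}u_{\mathrm N,i}^2
+\tfrac12\kappa_{\mathrm T,i}|u_{\mathrm T,i}|^2-a_i\Big).
$$
The load $\ell$ is continuous, and the positive definite matrix $B$ comes from
the cohesive and gradient terms. The parameter
$\pi=(a,\kappa_{\mathrm N},\kappa_{\mathrm T})$ consists of the fracture
toughness and the adhesive moduli, and ranges over a bounded convex set of
nonnegative vectors. We have $M_0=M$, and
$\Lambda=\{u\,|\,u_{\mathrm N,i}\ge0\text{ for all }i\}$ is a box. The viscosity
matrix is positive definite by Korn's inequality. For $u_0=0$,
$z_0=(1,\dots,1)$ and the cohesive energy $\frac12z^2-z$ used in \cite{AOR}, we
have $Bz_0=b$, so (A4) holds.

Only the global Lipschitz condition in (A2) needs a comment. In the
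contributions of the cubic term to $p$ and $q$, replace each coordinate $x$ of
$(u,z)$ by $\chi(x)$. Here $\chi$ is smooth, bounded and Lipschitz, satisfies
$|\chi(x)|\le|x|$, and is the identity on a large interval. This keeps
$\nabla_zq=B$. With or without the cut-off, solutions satisfy $0\le z\le z_0$
and $\dot u^\top(\D\dot u+p)=0$. Hence $|\dot u|\le c(1+|u|)$, uniformly in
$\pi\in\Pi$ and $\chi$, and a sufficiently wide cut-off does not change the
solutions.

Theorem~\ref{thm-main} thus applies, including its last assertion, for any
positive viscosity and any load. Nodes may debond completely, and the contact
set may change infinitely often. If $j$ does not depend on $\pi$, the
components of \eqref{xi} are
$$
\xi_{a_i}=w_i\int_0^1\delta_i\ds,\qquad
\xi_{\kappa_{\mathrm N,i}}=-w_i\int_0^1\Big(\vt'\sz_i\su_{\mathrm N,i}
\beta_{\mathrm N,i}+\tfrac12\su_{\mathrm N,i}^2\delta_i\Big)\ds,
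$$
and analogously for $\kappa_{\mathrm T,i}$.

\section{Illustrative examples}\label{sec-ex}

In the first two examples there is no variable $u$, and $\zb$ stays positive,
so that $s_i^\pm=1$.

\begin{example}[Clarke-type conditions are strictly weaker]
Let $M=M_0=1$, $T=3$, $z_0=2$, $\Pi=[-\frac1{10},\frac1{10}]$ and
$$
q=z-\ell(t,\pi),\qquad\ell=1+(t-1)^2(t-2)^2+\pi(2t-3),\qquad j=2(t-2)^+z .
$$
Then $z(t)=\min\{2,\min_{[0,t]}\ell\}$ and $\tilde J(\pi)\le\tilde J(0)-|\pi|$.
So $\Pb=0$ is a strict \emph{maximizer}.

Consider an M-multiplier at $0$. Since $\vb>0$ on $(1,2)\cup(2,3]$, we have
$\eta=-1$ at the right end of the interval $\{\vt\le2\}$. On this interval
$\eta'=-\delta$, and $|\eta|$ is nondecreasing by \eqref{M1}. As $\zb$ strictly
decreases just before $t=1$, it follows that $\eta=0$ on $\{\vt<1\}$. By the
last line of \eqref{M1}, $\eta$ must pass from $0$ to $-1$ across a single gap,
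on which $\vt=1$ or $\vt=2$. Thus $\xi=\int(2\vt-3)\delta\ds=\pm1$, and
Theorem~\ref{thm-main} rejects $\Pb$.

In contrast, the measure with mass $\frac12$ at each of $t=1$ and $t=2$ gives
$\xi=0$. With the corresponding arc $\eta$, it satisfies the adjoint equation,
both complementarity relations, the inequality $\eta\delta\le0$ for either
one-sided limit of $\eta$, and \eqref{M1} at almost every time. None of these
conditions rejects the maximizer.
\end{example}

\begin{example}[A jump may need several steps]
Let $M=M_0=2$, $T=2$, $\mathbf1=(1,1)^\top$, $z_0=\mathbf1$, $\Pi=[0,1]$ and,
with $w=z_0-z$,
$$
-q=Bw+\begin{pmatrix}(t-1)^4\\(t-1)^2\end{pmatrix}-\pi\mathbf1,\qquad
B=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
j=2(t-1)^+\mathbf1^\top w-\tfrac7{20}\pi .
$$
For $\pi=0$ we have $w\equiv0$. For small $\pi>0$, $z$ stays positive, so
$v\ge0$. For $t<1-\sqrt\pi$ we have $v_2>0$ and hence $w_2=0$. Therefore
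$2w_1\ge\pi-\pi^2$ at $t=1-\sqrt\pi$. Also $w_1+2w_2\ge\pi$ at $t=1$. As $w$ is
nondecreasing, $\mathbf1^\top w\ge\frac34\pi-\frac14\pi^2$ on $[1,2]$. Thus
$\tilde J(\pi)\ge\frac1{20}\pi-\frac14\pi^2$, and $\Pb=0$ is a strict local
minimizer.

At $\Pb=0$, $\delta$ is carried by $\{\vt=1\}$. Put $d=-\int\delta\ds$. Then
$\eta$ equals $\mathbf1$ at the right end of this interval and $\mathbf1-Bd$ at
its left end, and \eqref{stat} reads $\mathbf1^\top d\ge\frac7{10}$. If the
whole jump obeyed \eqref{M1} as one step, we would have
$$
\mathbf1^\top d\ge d^\top Bd\ge\tfrac32(\mathbf1^\top d)^2,
\qquad\text{hence}\qquad\mathbf1^\top d\le\tfrac23<\tfrac7{10}.
$$
So applying the discrete condition directly to the atoms of the multiplier does
not give a necessary condition. Two gaps suffice. Read backwards, they
contribute $(0,\frac12)$ and $(\frac14,0)$ to $d$, and lead from $\eta=(1,1)$
through $(\frac12,0)$ to $(0,-\frac14)$. Then $\mathbf1^\top d=\frac34$.
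\end{example}

\begin{example}[The viscosity cannot simply be dropped]\label{ex-visc}
Let $\D=0$, $\Lambda=K_0=\R$, $P=\{0\}$, $u_0=z_0=0$, $T=1$, $\Pi=[-1,1]$ and
$j=z-t\pi$. Let $p,q$ be the partial gradients of the separately uniformly
convex energy $\frac12(u-z)^2+\frac14z^4-t^3\pi^3z$, where the quartic term is
continued quadratically for $|z|>2$. The unique response is $u=z=t\pi$, so
$\tilde J\equiv0$ and $\Pb=0$ is a minimizer. There
$\nabla_\pi p=\nabla_\pi q=0$, so \eqref{xi} equals $-\frac12$ for any
multipliers, and \eqref{stat} fails.
\end{example}

\section*{Concluding remarks}

Theorem~\ref{thm-main} removes the time discretization from the optimality
conditions of \cite{AOR} and admits nonsmooth polyhedral dissipation. No
Asplund property is needed, because generalized differentiation is applied only
to finite-dimensional problems.

The questions of \cite{AOR} are answered here within a definite range: the
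state is finite-dimensional, the sets are polyhedral, and the unilaterally
constrained displacement is viscous. An inviscid unconstrained displacement can
be included in $z_\F$, with a factor $\{0\}$ in $P_\F$, if the energy is jointly
uniformly convex and (A2), (A4) hold. Example~\ref{ex-visc} shows that separate
convexity is not enough for this. The inviscid Signorini model, second-order
cones and the limit of the space discretization are not covered. For polyhedra
other than boxes we have proved necessity, but not the equality $\Gc=\Gc_0$.

\end{document}
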